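# The Complexity of the Clique Embedding Power: A Dichotomy at Exponent Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clique embedding power $\mathsf{emb}(\mathcal H)$ of Fan, Koutris and Zhao is the exponent of the conditional lower bound that their reduction from $k$-clique gives for a conjunctive query with hypergraph $\mathcal H$. They showed that it is computable in doubly exponential time and is attained by a clique of at most doubly exponential size. We determine how far these two results can be improved for hypergraphs of unrestricted arity.

Deciding whether $\mathsf{emb}(\mathcal H)\ge r$ takes polynomial time for every fixed rational $r<2$, and is NP-complete for every fixed rational $r\ge 2$. The algorithm rests on a structural theorem: a hypergraph with $m$ hyperedges and $\mathsf{emb}(\mathcal H)\le 2-\epsilon$ has only $m^{O(1/\epsilon^3)}$ maximal brambles. For every rational $r>2$, we construct arbitrarily large $n$-vertex hypergraphs with $\mathsf{emb}(\mathcal H)=r$ for which every clique attaining this value has $2^{2^{\Omega(n)}}$ vertices. The same construction shows that $\mathsf{emb}$ cannot be computed in time $2^{O(n)}$ unless P = NP. We also show that it is NP-hard to decide whether $\mathsf{emb}$ equals the submodular width, and that fractional hypertree width at most $r$ can be recognized in polynomial time for every fixed rational $r<2$.

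## 1 Introduction

Marx [17] identified the submodular width $\mathsf{subw}(\mathcal H)$ as the parameter that governs the fixed-parameter tractability of Boolean Conjunctive Queries (BCQs). The PANDA algorithm of Abo Khamis, Ngo and Suciu [1] later turned it into a running time: a BCQ with hypergraph $\mathcal H$ can be evaluated on an instance $I$ in time $\tilde O(|I|^{\mathsf{subw}(\mathcal H)})$.

Fan, Koutris and Zhao [10] supplied a lower bound for every query. Building on the embeddings of Marx, they defined the *clique embedding power* $\mathsf{emb}(\mathcal H)$ and proved that, under the combinatorial $k$-Clique Conjecture, no combinatorial algorithm runs in time $O(|I|^{\mathsf{emb}(\mathcal H)-\epsilon})$. The inequality $\mathsf{emb}(\mathcal H)\le\mathsf{subw}(\mathcal H)$ always holds, with equality for cycles and chordal hypergraphs.

To apply this bound to a query, one has to find a good embedding. The definition takes a supremum over cliques of all sizes, so even decidability needs a proof. For a hypergraph with $n$ vertices, [10, Section 5] gives a mixed integer linear program that computes $\mathsf{emb}(\mathcal H)$ in time $2^{2^{O(n)}}$, and shows that a clique of size $O((2^n)!)$ attains the supremum. That paper leaves open how large the clique really has to be, and points out that a better bound would help in computing $\mathsf{emb}$. The recent software of Bringmann and Gorbachev [7] also computes $\mathsf{emb}$ by mixed integer programming. We know of no earlier hardness result for this problem.

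We show that the answers depend on whether the exponent is subquadratic. When $\mathsf{emb}(\mathcal H)$ is bounded away from 2 from below, the integer choices in the program have only polynomially many maximal solutions, and an optimal embedding can be found in polynomial time. At 2 the problem becomes NP-complete. Above 2, a hypergraph on $n$ vertices can simulate a system of $2^{\Omega(n)}$ linear constraints, which forces doubly exponential cliques.

Several fine-grained conjectures have recently been refuted, including the Min-Weight $k$-Clique Conjecture for polynomially bounded weights [2]. Our results concern the parameter itself and use no such conjecture.

**Our Contributions.** Let $\mathcal H$ have $n$ vertices and $m$ hyperedges. The arity is unrestricted throughout, and our lower bounds use hyperedges of unbounded size.

- We observe that deciding $\mathsf{emb}(\mathcal H)\ge r$ is in NP, and that a clique of size $m^{O(m)}$ is always optimal (Section 3).
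- We prove that if $\mathsf{emb}(\mathcal H)\le 2-\epsilon$, then $\mathcal H$ has at most $m^{192/\epsilon^3}$ maximal brambles (Section 4). This is our main technical result.
- We give an algorithm with running time $(nm)^{O(1/\epsilon^3)}$ that computes $\mathsf{emb}(\mathcal H)$ or reports that it exceeds $2-\epsilon$. We also recognize fractional hypertree width at most $r$ in polynomial time for every fixed rational $r<2$ (Section 5). The latter problem is known to be NP-complete for $r=2$ [12].
- We prove that deciding $\mathsf{emb}(\mathcal H)\ge2$ is NP-complete. It follows that recognizing the queries for which the bound of [10] matches PANDA is NP-hard (Section 6).
- For every rational $r>2$, we prove NP-completeness even when $n=O(\log m)$. We also construct hypergraphs with $\mathsf{emb}=\mathsf{subw}=r$ whose optimal cliques all have size $2^{2^{\Omega(n)}}$ (Section 7). The bound of [10] on the clique size is therefore optimal up to the constant in the top exponent.

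## 2 Background

This section fixes notation and states the known results that we use.

**Hypergraphs.** A hypergraph $\mathcal H=(V,E)$ is given by the list of its hyperedges, and we write $n=|V|$ and $m=|E|$. Hyperedges are nonempty, and every vertex lies in one. The *clique-graph* $G$ of $\mathcal H$ joins two vertices if some hyperedge contains both.

A set $S\subseteq V$ is *connected* if it is nonempty and $G[S]$ is connected. We write $N(S)$ for the set of vertices outside $S$ with a neighbor in $S$. Two sets *touch* if some hyperedge meets both, that is, if they intersect or are joined by an edge of $G$. The union of two touching connected sets is connected. A *hole* is an induced cycle of $G$ with at least four vertices.

**Clique Embeddings.** Following [10], an *embedding* $\psi$ of the $k$-clique is a sequence $\psi(1),\dots,\psi(k)$ of pairwise touching connected sets. Its *weak edge depth* $\mathsf{wed}(\psi)$ is the maximum, over all hyperedges $e$, of the number of indices $i$ such that $\psi(i)$ meets $e$. Define
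$$\mathsf{emb}_k(\mathcal H)=\max_\psi \frac{k}{\mathsf{wed}(\psi)},\qquad \mathsf{emb}(\mathcal H)=\sup_{k\ge3}\mathsf{emb}_k(\mathcal H).$$
The supremum is attained [10]. We write $K(\mathcal H)$ for the least $k\ge3$ with $\mathsf{emb}_k(\mathcal H)=\mathsf{emb}(\mathcal H)$.

**Notions of Width.** For a set function $F$ on $V$, the $F$-width of $\mathcal H$ is the minimum, over all tree decompositions, of the largest value of $F$ on a bag. The *fractional hypertree width* $\mathsf{fhw}(\mathcal H)$ is the $\rho^*$-width, where $\rho^*$ is the fractional edge cover number. The *submodular width* is the supremum of the $F$-width over all monotone submodular $F$ with $F(\emptyset)=0$ and $F(e)\le1$ for all $e\in E$. It is known [10, 17] that
$$1\le\mathsf{emb}(\mathcal H)\le\mathsf{subw}(\mathcal H)\le\mathsf{fhw}(\mathcal H)\le\rho^*(V).\tag{1}$$

**Set Splitting.** An instance of Set Splitting is a family $\mathcal I$ of nonempty subsets of $[M]=\{1,\dots,M\}$, each of size at most three. The question is whether $[M]$ can be colored red and blue so that every $I\in\mathcal I$ contains both colors. This problem is NP-complete [14, SP4]. We assume $M\ge2$.

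## 3 Embeddings as Bramble Packings

We first restate the program of [10] in the language of brambles, as is also done in [16].

**Definition 1.** A *bramble* is a nonempty family of pairwise touching connected sets. A *packing* assigns weights $x_S\ge0$ to the members of a bramble so that every hyperedge $e$ has *load* $\sum_{S:\,S\cap e\ne\emptyset}x_S$ at most 1. Its *weight* is $\sum_S x_S$. Sets outside the bramble have weight zero.

**Lemma 2.** *The maximum weight of a packing is $\mathsf{emb}(\mathcal H)$. Moreover, for every bramble $\mathcal B$ there is a probability distribution on $E$ under which each member of $\mathcal B$ is met with probability at least $1/\mathsf{emb}(\mathcal H)$.*

*Proof.* An embedding $\psi$ of the $k$-clique gives the packing
$$x_S=\frac{|\{i:\psi(i)=S\}|}{\mathsf{wed}(\psi)}\tag{2}$$
of weight $k/\mathsf{wed}(\psi)$. Conversely, the packings on a fixed bramble form a rational polytope, so some packing $x$ of maximum weight is rational. Choose an integer $D$ such that $Dx$ is integral and has total at least 3, and map $Dx_S$ clique vertices to each set $S$. This embedding has weak edge depth at most $D$, so its ratio is at least the weight of $x$.

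For the second claim, linear programming duality gives weights $y_e\ge0$ of total at most $\mathsf{emb}(\mathcal H)$ such that the hyperedges meeting any one member of $\mathcal B$ have total weight at least 1. Normalize $y$. ∎

Passing to a basic solution gives our first upper bounds.

**Proposition 3.** *Given $\mathcal H$ and a rational $r$, deciding $\mathsf{emb}(\mathcal H)\ge r$ is in NP. If a bramble $\mathcal B$ carries a packing of maximum weight and $s=\min\{m,|\mathcal B|\}$, then $K(\mathcal H)\le 3s^{s/2+1}$.*

*Proof.* Take an optimal vertex $x$ of the polytope of packings on $\mathcal B$. It has at most $s$ nonzero coordinates. Its support is an NP certificate: one checks that it is a bramble and solves a linear program.

The nonzero coordinates of $x$ are the unique solution of a square linear system with 0/1 coefficients and all right-hand sides equal to 1. Let $D$ be the absolute value of its determinant. Then $Dx$ is integral, and $D\le s^{s/2}$ by Hadamard's inequality. Mapping $3Dx_S$ clique vertices to each $S$ gives an optimal embedding. Since $x_S\le1$, the clique has at most $3Ds$ vertices. ∎

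To compute $\mathsf{emb}(\mathcal H)$, it suffices to solve one linear program for each inclusion-maximal bramble. There may be too many maximal brambles, and each may have exponentially many members. The next two sections remove these two obstacles when $\mathsf{emb}(\mathcal H)\le2-\epsilon$.

## 4 The Number of Maximal Brambles

Throughout this section, we assume $\mathsf{emb}(\mathcal H)\le2-\epsilon$ with $0<\epsilon\le1$, and we set
$$\delta=\frac{\epsilon}{4},\qquad t=\left\lfloor\frac{\ln m}{2\delta^2}\right\rfloor .$$
Since $1/(2-\epsilon)\ge\frac12+\delta$, Lemma 2 gives every bramble a distribution on $E$ that meets each member with probability at least $\frac12+\delta$. We call it a *majority distribution* for the bramble.

We will identify each maximal bramble by a fingerprint of at most $t$ items, drawn from a universe of polynomial size. This alone gives a quasi-polynomial bound. The polynomial bound comes from showing that three random hyperedges produce a short list containing a constant fraction of the fingerprint in expectation.

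### 4.1 Splits

**Definition 4.** A *split* is an ordered pair $(A,B)$ of connected sets that do not touch, such that neither can be replaced by a connected proper superset without touching the other. Two splits $(A,B)$ and $(A',B')$ *cross* if each of $A,B$ touches each of $A',B'$.

Every pair of connected sets that do not touch can be enlarged to a split. We will repeatedly use the following property of a split $(A,B)$, and its counterpart with the sides exchanged:
$$\text{if a connected set $C$ touches $A$ but not $B$, then }C\subseteq A.\tag{3}$$
It holds because $A\cup C$ is connected and does not touch $B$. Applying (3) to single vertices shows that $N(A)=N(B)$.

**Lemma 5.** *A family of pairwise crossing splits has at most $t$ members.*

*Proof.* Suppose it has $k$ members, and choose one side of each uniformly and independently. The chosen sides always form a bramble. By averaging over a majority distribution, some hyperedge meets at least $(\frac12+\delta)k$ of them.

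A fixed hyperedge meets at most one side of each split. By Hoeffding's inequality, it meets at least $(\frac12+\delta)k$ chosen sides with probability at most $\exp(-2\delta^2k)$. Hence $m\exp(-2\delta^2k)\ge1$. ∎

For hyperedges $e,f$, let $P(e,f)$ be the set of splits $(A,B)$ such that $e$ meets $A$ and $f$ meets $B$. Order it by setting $(A,B)\preceq(A',B')$ if $A\subseteq A'$ and $B\supseteq B'$. For distinct comparable splits, both inclusions are strict by Definition 4.

**Lemma 6.** *Each $P(e,f)$ can be partitioned into at most $t$ chains. In particular, $\mathcal H$ has at most $m^2tn$ splits.*

*Proof.* Suppose that $(A,B),(A',B')\in P(e,f)$ do not cross. The sets $A,A'$ touch through $e$, and $B,B'$ touch through $f$. By symmetry, we may therefore assume that $A$ does not touch $B'$. Then (3) gives $A\subseteq A'$ and $B'\subseteq B$.

Thus every antichain is pairwise crossing, and the partition exists by Lemma 5 and Dilworth's theorem. A chain has at most $n$ elements, and every split lies in some $P(e,f)$. ∎

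### 4.2 Fingerprints

Let $\mathcal B$ be a maximal bramble. A connected set belongs to $\mathcal B$ exactly when it touches all members of $\mathcal B$. In particular, $\mathcal B$ is closed under connected supersets.

Call a split $(A,B)$ *tight for $\mathcal B$* if $A\in\mathcal B$ and every connected proper superset of $B$ is in $\mathcal B$. In that case, $B$ is inclusion-maximal among the connected sets outside $\mathcal B$.

**Lemma 7.** *Let $\mathcal B$ be a maximal bramble.*

1. *Every connected set $T\notin\mathcal B$ is contained in the second side of a tight split.*
2. *If $(A,B)$ and $(A',B')$ are distinct tight splits, then $B'\not\subseteq B$. If moreover $B$ touches $B'$, then the two splits cross.*

*Proof.* (1) Let $B\supseteq T$ be a maximal connected set outside $\mathcal B$. Some $S\in\mathcal B$ does not touch $B$. Enlarge $(S,B)$ to a split $(A,B^+)$. Then $A\in\mathcal B$, so $B^+\notin\mathcal B$, and hence $B^+=B$.

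(2) The sets $A,A'$ touch because both are in $\mathcal B$. If $B'\subseteq B$, then $B'=B$ by tightness, and (3) gives $A=A'$, a contradiction. Now suppose that $B'$ touches $B$. Since $B'\not\subseteq B$, property (3) shows that $B'$ touches $A$. Symmetrically, $B$ touches $A'$. ∎

Consider all sets of tight splits of $\mathcal B$ whose second sides touch pairwise. Fix one that maximizes the potential
$$\sum_{(A,B)}\bigl(1+|N(B)|\bigr),$$
and call it the *fingerprint* $\Phi(\mathcal B)$. By Lemmas 5 and 7, $|\Phi(\mathcal B)|\le t$.

**Lemma 8.** *Distinct maximal brambles have distinct fingerprints.*

*Proof.* Suppose that $\mathcal B\ne\mathcal B'$ have the same fingerprint $\Phi$. Every split in $\Phi$ is then tight for both brambles. Apply Lemma 7(1) to a member of $\mathcal B'\setminus\mathcal B$. This gives a split $(A,B)$ that is tight for $\mathcal B$ and has $B\in\mathcal B'$. Since $A\notin\mathcal B'$, this split is not in $\Phi$.

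Adding $(A,B)$ to $\Phi$ would increase the potential. So there is a split $(A_0,B_0)\in\Phi$ such that $B_0$ does not touch $B$. We show that replacing $(A_0,B_0)$ by $(A,B)$ gives a better choice for $\Phi(\mathcal B)$.

First, *$A$ does not touch $B_0$.* Otherwise $A\cup B_0$ is connected and does not touch $B$, so it is outside $\mathcal B'$. Tightness of $(A_0,B_0)$ for $\mathcal B'$ then gives $A\subseteq B_0$. This is impossible, because $A\in\mathcal B$ and $B_0\notin\mathcal B$.

Second, *$N(B_0)\subsetneq N(B)$.* For $v\in N(B_0)$, tightness gives $B_0\cup\{v\}\in\mathcal B$, so this set touches $A$. As $B_0$ does not touch $A$, we get $v\in N(A)=N(B)$.

To see that the inclusion is strict, note that $A_0\in\mathcal B\cap\mathcal B'$. Both $A$ and $B$ therefore touch $A_0$, and neither touches $B_0$. By (3), $A\cup B\subseteq A_0$. Being a connected proper superset of $A$, the set $A_0$ contains a vertex of $N(A)=N(B)$. This vertex is not in $N(B_0)$, since $A_0$ does not touch $B_0$.

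Third, *$B$ touches $B_1$ for every other split $(A_1,B_1)\in\Phi$.* The set $B_1$ touches $B_0$ and is not contained in it, by Lemma 7(2). Hence it contains a vertex of $N(B_0)\subseteq N(B)$.

The replacement is thus a set of tight splits of $\mathcal B$ with pairwise touching second sides and larger potential, a contradiction. ∎

### 4.3 Counting Fingerprints

Fix a partition of every $P(e,f)$ into at most $t$ chains. For hyperedges $e,f,g$, form a list $L(e,f,g)$ as follows: from each chain of $P(e,f)$, take the least split whose first side meets $g$, if there is one. There are at most $m^3$ lists, each of size at most $t$. They do not depend on any bramble.

**Lemma 9.** *For every maximal bramble $\mathcal B$, there is a distribution on triples $(e,f,g)$ under which each split of $\Phi(\mathcal B)$ lies in $L(e,f,g)$ with probability at least $\delta/2$.*

*Proof.* We may assume that $\Phi(\mathcal B)$ is nonempty. Its second sides form a bramble, and we draw $f$ from a majority distribution for that bramble. We draw $e$ and $g$ from a majority distribution for $\mathcal B$. The three draws are independent.

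Let $(A,B)\in\Phi(\mathcal B)$. With probability at least $1/4$, it lies in $P(e,f)$. Condition on such a pair $e,f$.

If $(A,B)$ is the least element of its chain, it is listed whenever $g$ meets $A$. This has probability at least $\frac12+\delta\ge2\delta$.

Otherwise, let $(A',B')$ be its predecessor on the chain. Then $B'\supsetneq B$, so $B'\in\mathcal B$ by tightness. With probability at least $2\delta$, the hyperedge $g$ meets both $A$ and $B'$. It then misses $A'$, and hence misses the first side of every earlier split on the chain. So $(A,B)$ is listed. ∎

The next lemma is a counting argument in the spirit of Shearer's lemma [8], except that the cover may differ from one set to the next.

**Lemma 10.** *Let $\mathcal F$ and $\mathcal L$ be finite families of sets of size at most $t$, and let $0<\gamma\le1$. Suppose that every $F\in\mathcal F$ has a distribution on $\mathcal L$ that covers each element of $F$ with probability at least $\gamma$. Then*
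$$|\mathcal F|\le(t+1)\bigl(4^t|\mathcal L|\bigr)^{1/\gamma}.$$

*Proof.* Fix $k\le t$, and suppose that $\mathcal F$ has $J\ge1$ members of size $k$. Order the ground set, and write each such member as an increasing sequence $F=(f_1,\dots,f_k)$. Among these $J$ sequences, consider those that begin with $f_1,\dots,f_{i-1}$, and let $p_i(F)$ be the fraction of them that continue with $f_i$. Then $\prod_i p_i(F)=1/J$.

Give $f_i$ the nonnegative weight $\ln(1/p_i(F))$. By averaging, some $L\in\mathcal L$ covers at least a $\gamma$ fraction of the total weight $\ln J$. With $I=\{i:f_i\in L\}$, this says
$$\prod_{i\notin I}p_i(F)\ge J^{\gamma-1}.\tag{4}$$
Choose one such $L$ for each $F$, and call $(I,F\cap L)$ the *type* of $F$. There are at most $4^t|\mathcal L|$ types, and the type determines the entries in the positions of $I$.

Fix a type and generate a random sequence from left to right. In a position of $I$, write the prescribed entry. In any other position, copy the next entry of a uniformly random member of size $k$ that begins with the current prefix, and abort if there is none. A member $F$ of this type is generated with probability $\prod_{i\notin I}p_i(F)$. By (4), the type has at most $J^{1-\gamma}$ members.

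Hence $J\le4^t|\mathcal L|\,J^{1-\gamma}$. Solving for $J$ and summing over $k$ proves the lemma. ∎

We can now bound the number of maximal brambles.

**Theorem 11.** *If $\mathsf{emb}(\mathcal H)\le2-\epsilon$ with $0<\epsilon\le1$, then $\mathcal H$ has at most $m^{192/\epsilon^3}$ maximal brambles.*

*Proof.* By Lemmas 8, 9 and 10, their number is at most $(t+1)(4^tm^3)^{2/\delta}$. We have $t+1\le2^t\le m^{1/(2\delta^2)}$. Since $\delta\le1/4$, the number is at most $m^{3/\delta^3}=m^{192/\epsilon^3}$. ∎

**Example 12.** No polynomial bound holds at exponent 2. Take the hyperedges $\{y_1,\dots,y_s\}$, $\{z_1,\dots,z_s\}$ and $\{y_i,z_i\}$ for $i\in[s]$. For $s=3$, this is the hyper-boat query of [10]. Here $m=s+2$, and $\mathsf{emb}\le2$ by (1). For every nonempty $I\subseteq[s]$, the set $\{y_i:i\in I\}$ and the singletons $\{z_i\}$ with $i\in I$ form a bramble. No two of these brambles have a common extension, so there are at least $2^s-1$ maximal brambles.

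## 5 Polynomial-Time Algorithms Below Two

In this section, we show that only connected sets of bounded size matter, and we combine this fact with Theorem 11.

### 5.1 Embeddings with Small Sets

Long holes already force an exponent close to 2. The following is the cycle embedding of [10, Section 6.1].

**Lemma 13.** *Let $h\ge2$. If $G$ has a hole with more than $2h$ vertices, then $\mathsf{emb}(\mathcal H)\ge2-1/(h+1)$.*

*Proof.* Cut the hole into $2h+1$ nonempty arcs, and take the $2h+1$ unions of $h$ cyclically consecutive arcs. These sets are connected and touch pairwise. A hyperedge meets the hole within two consecutive arcs, so it meets at most $h+1$ of them. ∎

**Lemma 14.** *Let $h\ge2$, and suppose that $G$ has no hole with more than $2h$ vertices. Then there is a packing of weight at least $\min\{2,\mathsf{emb}(\mathcal H)\}$ on a bramble whose members have at most $6h$ vertices.*

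*Proof.* Call an embedding *reduced* if deleting any one vertex from any one of its sets leaves a sequence that is not an embedding. Deletions do not increase the weak edge depth, so every embedding can be reduced without decreasing its ratio.

Let $S$ be a set of a reduced embedding with $|S|\ge2$, and let $v\in S$ be such that $S\setminus\{v\}$ is connected. Then another set $T_v$ of the embedding does not touch $S\setminus\{v\}$. We call it a *partner* of $v$. Since $v$ has a neighbor in $S$, the set $T_v$ is disjoint from $S$, and $v$ is its only neighbor in $S$. In particular, distinct vertices of $S$ have distinct partners.

We first claim that *if every spanning tree of $G[S]$ has at most three leaves, then $|S|\le6h$.* Let $D$ be the diameter of $G[S]$, attained by vertices $u,v$. Both $S\setminus\{u\}$ and $S\setminus\{v\}$ are connected, so $u$ and $v$ have partners. The set $T_u\cup T_v$ is connected, its only neighbors in $S$ are $u$ and $v$, and none of its vertices is adjacent to both.

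Take a shortest path in $G[T_u\cup T_v]$ from the neighbors of $u$ to the neighbors of $v$. It has at least two vertices. Together with a shortest $u$–$v$ path in $G[S]$, it forms a hole with at least $D+3$ vertices. Hence $D\le2h-3$. A breadth-first search tree of $G[S]$ has depth at most $D$ and at most three leaves, so $|S|\le3D+1\le6h$. This proves the claim.

Now take a reduced optimal embedding. We are done unless one of its sets $S$ has a spanning tree with four leaves $v_1,\dots,v_4$. In that case, let $T_1,\dots,T_4$ be their partners, and consider
$$S\setminus\{v_3,v_4\},\qquad S\setminus\{v_1,v_2\},\qquad T_1\cup T_3,\qquad T_2\cup T_4 .$$
These sets are connected and touch pairwise. A hyperedge that meets $T_j$ can meet $S$ only in $v_j$, so it meets at most one of the first two sets. A hyperedge that meets both of the last two sets misses $S$ altogether. We have thus embedded the 4-clique with weak edge depth at most 2.

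Reduce this embedding. Each of its sets has only three possible partners, so none has a spanning tree with four leaves. By the claim, all four sets have at most $6h$ vertices, and (2) gives a packing of weight at least 2. ∎

### 5.2 Computing the Clique Embedding Power

**Theorem 15.** *For every fixed rational $0<\epsilon\le1$, there is an algorithm with running time $(nm)^{O(1/\epsilon^3)}$ that either computes $\mathsf{emb}(\mathcal H)$ together with an optimal packing, or correctly reports that $\mathsf{emb}(\mathcal H)>2-\epsilon$.*

*Proof.* Let $h=\lceil1/\epsilon\rceil+1$. The algorithm has three steps.

1. Test whether $G$ has a hole with more than $2h$ vertices. This takes time $n^{O(h)}$ (Appendix A). If there is one, report $\mathsf{emb}(\mathcal H)>2-\epsilon$.
2. Build the graph $\Gamma$ whose nodes are the connected sets of size at most $6h$, two of them being adjacent if they touch. List the maximal cliques of $\Gamma$ with polynomial delay [20]. If more than $m^{\lceil192/\epsilon^3\rceil}$ appear, stop and report $\mathsf{emb}(\mathcal H)>2-\epsilon$.
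3. For each maximal clique of $\Gamma$, compute a packing of maximum weight on it by linear programming. Let $w$ be the largest weight found. If $w\ge2$, report $\mathsf{emb}(\mathcal H)>2-\epsilon$. Otherwise output $w$ and its packing.

Step 1 is correct by Lemma 13. Every maximal clique of $\Gamma$ extends to a maximal bramble, and it consists of exactly the members of that bramble with at most $6h$ vertices. So $\Gamma$ has no more maximal cliques than $\mathcal H$ has maximal brambles, and Step 2 is correct by Theorem 11. In Step 3, Lemmas 2 and 14 give $\min\{2,\mathsf{emb}(\mathcal H)\}\le w\le\mathsf{emb}(\mathcal H)$.

The time bound follows because $\Gamma$ has at most $n^{6h}$ nodes. ∎

The same lemmas rule out doubly exponential cliques in this range.

**Corollary 16.** *If $\mathsf{emb}(\mathcal H)\le2-\epsilon$ with $0<\epsilon\le1$ and $n\ge2$, then $K(\mathcal H)\le2^{n^{O(1/\epsilon)}}$.*

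*Proof.* With $h$ as above, Lemmas 13 and 14 give an optimal packing on a bramble with at most $n^{6h}$ members. Apply Proposition 3. ∎

### 5.3 Fractional Hypertree Width

Fischl, Gottlob and Pichler [12] proved that deciding $\mathsf{fhw}(\mathcal H)\le2$ is NP-complete. Our bound on the number of splits shows that the constant 2 cannot be lowered unless P = NP.

**Corollary 17.** *For every fixed rational $r<2$, one can decide in polynomial time whether $\mathsf{fhw}(\mathcal H)\le r$.*

*Proof.* We may assume that $r\ge1$ and that $G$ is connected. Let $s$ be the number of minimal separators of $G$. The minimal separators [4] and the potential maximal cliques [5] can be listed in time polynomial in $n$ and $s$. Given these lists, the dynamic program of Moll, Tazari and Thurley [18, Lemma 12] computes $\mathsf{fhw}(\mathcal H)$, with each required value of $\rho^*$ obtained by linear programming. The total time is polynomial in $n$, $m$ and $s$.

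For every minimal separator $X$, the graph $G-X$ has two components $A,B$ with $N(A)=N(B)=X$, and they form a split. If $\mathsf{fhw}(\mathcal H)\le r$, then (1) and Lemma 6, applied with $\epsilon=2-r$, give $s\le m^2tn$. So we run the above algorithm for the time that it needs under this bound. We reject if it has not finished, and otherwise compare its output with $r$. ∎

## 6 Hardness at Two

In this section, we show that Theorem 15 does not extend to $\epsilon=0$ unless P = NP. The reduction uses complementary hyperedges. If $e$ and $V\setminus e$ are both hyperedges, then every set meets at least one of them. In a packing of weight 2, both therefore have load exactly 1, and no set of positive weight meets both.

**Theorem 18.** *Deciding $\mathsf{emb}(\mathcal H)\ge2$ is NP-complete, even if $V$ is the union of two hyperedges.*

*Proof.* Membership is Proposition 3. Let $\mathcal I$ be an instance of Set Splitting on $[M]$. For $i\in[M]$, let $P_i=\{u_i,a_i\}$ and $Q_i=\{v_i,b_i\}$. The vertex set is $P\cup Q$, where
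$$P=\{a_0\}\cup\bigcup_iP_i,\qquad Q=\{b_0\}\cup\bigcup_iQ_i .$$
The hyperedges are the following sets, together with their mirror images under $u_i\leftrightarrow v_i$ and $a_i\leftrightarrow b_i$:

1. $P$, and $(P\setminus P_i)\cup Q_i$ for $i\in[M]$;
2. $(P\setminus\{a_0\})\cup\{b_i\}$ for $i\in[M]$;
3. $(P\setminus\{u_i:i\in I\})\cup\{b_0\}$ for $I\in\mathcal I$;
4. all pairs of vertices except the pairs $\{u_i,v_i\}$.

The nonadjacent pairs of $G$ are exactly the pairs $\{u_i,v_i\}$. By (1), $\mathsf{emb}(\mathcal H)\le2$.

Suppose that $\mathcal I$ has a valid coloring. Select $a_0$ and $b_0$, select $u_i,b_i$ for every red $i$, and select $a_i,v_i$ for every blue $i$. These $2(M+1)$ vertices are pairwise adjacent, and every hyperedge contains at most $M+1$ of them. For type 3 and its mirror image, this uses that $I$ contains both colors. The selected singletons thus form an embedding of ratio 2.

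Conversely, let $x$ be a packing of weight 2. Each hyperedge of type 1 is the complement of its mirror image. Hence every set of positive weight lies inside one of $\{a_0\}$, $\{b_0\}$, $P_i$ or $Q_i$. Comparing loads shows that $P_i$ and $Q_i$ carry the same total weight. Since $P$ and $Q$ both carry weight 1, the sets $\{a_0\}$ and $\{b_0\}$ have a common weight $\theta$.

We claim that $\theta>0$. By type 2 and its mirror image, the sets containing $b_i$ have total weight at most $\theta$, and so do the sets containing $a_i$. If $\theta=0$, then all the weight in $P_i\cup Q_i$ is on $\{u_i\}$ and $\{v_i\}$, in equal amounts. These two sets do not touch, so both amounts are zero. Then $x=0$, a contradiction.

Type 3 and its mirror image now give, for every $I\in\mathcal I$,
$$\sum_{i\in I}x_{\{u_i\}}\ge\theta>0\qquad\text{and}\qquad\sum_{i\in I}x_{\{v_i\}}\ge\theta>0 .$$
Color $i$ red if $x_{\{u_i\}}>0$, and blue otherwise. Since $x_{\{v_i\}}>0$ forces $x_{\{u_i\}}=0$, every $I$ contains both colors. ∎

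Section 6 of [10] identifies several classes of hypergraphs with $\mathsf{emb}=\mathsf{subw}$. Unless P = NP, this list cannot be completed to a characterization that is checkable in polynomial time.

**Corollary 19.** *Deciding whether $\mathsf{emb}(\mathcal H)=\mathsf{subw}(\mathcal H)$ is NP-hard, even for hypergraphs of submodular width 2.*

*Proof.* Take the disjoint union of the hypergraph from Theorem 18 with the hyper-boat query, which has $\mathsf{emb}=7/4$ and $\mathsf{subw}=2$ [10, Section 7.1]. Each of the two components is covered by two hyperedges, so the union has submodular width exactly 2. A bramble lies within one component. Hence the union has $\mathsf{emb}=2$ exactly when $\mathcal I$ has a valid coloring. ∎

## 7 Doubly Exponential Behavior Above Two

In this section, we fix a rational $r>2$ and simulate a system of linear constraints in $2M$ variables by a hypergraph with $O(\log M)$ vertices. Each variable becomes the weight of one connected set. By Lemma 14, an induced copy of the hypergraph in Example 12 with large $s$ cannot force large sets at exponent 2, so the construction uses the slack $r-2$. Hidden constants may depend on $r$.

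### 7.1 From Demands to Hypergraphs

**Definition 20.** A *demand system* consists of a bipartite graph with nonempty sides $X,Y$ and edge set $R$, an integer $\Lambda=2^\ell$, and a list of *demands* $(U,c)$. In a demand, $U$ is a nonempty subset of $X$ or of $Y$, and $c\in\{0,\dots,\Lambda\}$.

A *solution* assigns weights $z_S\ge0$ to the nonempty subsets of $X$ and of $Y$ so that:

1. the total weight on each side is $\Lambda$;
2. any $S\subseteq X$ and $T\subseteq Y$ of positive weight are joined by an edge of $R$;
3. $\sum_{S\subseteq U}z_S\ge c$ for every demand $(U,c)$.

We turn a demand system into a hypergraph $\mathcal H$. Write $r=p/q$ with integers $p$ and $q\ge2$, not necessarily coprime. Then $p\ge2q+1$, so $p-4\ge q-1$.

The vertex set is the disjoint union of $p$ *units*: the sets $X$, $Y$, $A=\{a_0,\dots,a_\ell\}$ and $B=\{b_0,\dots,b_\ell\}$, and $p-4$ singletons. Let $Z$ be the union of $q-1$ of the singleton units. Define $\omega(a_0)=\omega(b_0)=1$ and $\omega(a_i)=\omega(b_i)=2^{i-1}$ for $i\ge1$, and extend $\omega$ additively. Then $\omega(A)=\omega(B)=\Lambda$. For each $c\in\{0,\dots,\Lambda\}$, fix a set $A_c\subseteq A$ with $\omega(A_c)=c$.

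The hyperedges are:

- **(E1)** every union of $q$ units that does not include both $X$ and $Y$;
- **(E2)** $Z\cup D$ for every $D\subseteq A\cup B$ with $\omega(D)=\Lambda$;
- **(E3)** $Z\cup(X\setminus U)\cup A_c$ for every demand $(U,c)$ with $U\subseteq X$, and $Z\cup(Y\setminus U)\cup A_c$ for every demand with $U\subseteq Y$;
- **(E4)** the edges of $R$.

**Lemma 21.** *This hypergraph has $\mathsf{fhw}(\mathcal H)\le r$. If the demand system has a solution, then $\mathsf{emb}(\mathcal H)=r$. Conversely, if $x$ is a packing of weight $r$, then the restriction of $q\Lambda x$ to the subsets of $X$ and of $Y$ is a solution.*

*Proof.* Draw a hyperedge of type (E1) as follows. Start with $X$ with probability $q/p$, with $Y$ with probability $q/p$, and with neither with the remaining probability $1-2q/p>0$. Fill up to $q$ units uniformly from the other $p-2$ units. By symmetry, each of those is included with probability $(q-2q/p)/(p-2)=q/p$. Every vertex is thus covered with probability $1/r$, so $\rho^*(V)\le r$. The first claim follows from (1).

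Next, take a solution $z$. Extend it by giving weight $\omega(v)$ to $\{v\}$ for each $v\in A\cup B$, and weight $\Lambda$ to each singleton unit. The total weight is $p\Lambda$. Any two units other than the pair $X,Y$ lie in a common hyperedge, so the sets of positive weight form a bramble.

Hyperedges of types (E1) and (E2) have load $q\Lambda$, and those of type (E4) have load at most $2\Lambda\le q\Lambda$. A hyperedge of type (E3) has load
$$(q-1)\Lambda+\Bigl(\Lambda-\sum_{S\subseteq U}z_S\Bigr)+c,\tag{5}$$
which is at most $q\Lambda$. So $z/(q\Lambda)$ is a packing of weight $r$.

Conversely, let $x$ be a packing of weight $r$, and put $z=q\Lambda x$. Its total weight is $p\Lambda$, and all its loads are at most $q\Lambda$. The random hyperedge above meets every set with probability at least $q/p$, so its expected load is at least $q\Lambda$. Equality must therefore hold. Since every hyperedge of type (E1) has positive probability, each has load exactly $q\Lambda$. Moreover, every set of positive weight is met with probability exactly $q/p$.

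Let $F,F'$ be distinct units, and choose $q-1$ units other than $F,F',X,Y$. Adding $F$ or adding $F'$ gives two hyperedges of type (E1). The second contains $F'$ and misses $F$, so a set meeting both units is met with probability greater than $q/p$. Hence every set of positive weight lies within one unit. Comparing the loads of the two hyperedges then shows that all units carry the same weight, namely $\Lambda$.

Now let $D\subseteq A\cup B$ have $\omega(D)=\Lambda$. Its complement in $A\cup B$ has the same property. By (E2), each of these two sets meets weight at most $\Lambda$, out of a total of $2\Lambda$. So each contains weight exactly $\Lambda$, and no set of positive weight meets both.

Taking $D=(A\setminus\{a_i\})\cup\{b_i\}$ for all $i$ shows that only singletons have positive weight in $A\cup B$, and that $z_{\{a_i\}}=z_{\{b_i\}}$. Taking $D=(A\setminus\{a_i\})\cup\{b_0,\dots,b_{i-1}\}$ for $i\ge1$ gives $z_{\{a_i\}}=\sum_{j<i}z_{\{b_j\}}$. Since $A$ carries weight $\Lambda$, it follows that $z_{\{v\}}=\omega(v)$ for every $v\in A\cup B$.

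The load of a hyperedge of type (E3) is therefore again given by (5), so every demand is met. Finally, only the hyperedges of type (E4) meet both $X$ and $Y$, which gives condition 2 of Definition 20. ∎

### 7.2 From Linear Constraints to Demands

A *complementary system* of order $M\ge2$ has variables $\alpha,\beta\in[0,1]^M$ subject to $\alpha_i\beta_i=0$ for all $i$. It also has a list of constraints of the form
$$c\le\sum_{i\in I}\alpha_i\le c'\qquad\text{or}\qquad c\le\sum_{i\in I}\beta_i\le c',$$
where $1\le|I|\le3$ and $0\le c\le c'\le|I|$ are integers.

We address the variables by a cover-free code, in the manner of Kautz and Singleton [15]. The standard construction is recalled in Appendix B.

**Lemma 22.** *In time polynomial in $M$, one can construct words $w_1,\dots,w_M\in\{0,1\}^d$ with $d=O(\log M)$ and the following property. Whenever $1\le|I|\le3$ and $i\notin I$, there is a coordinate in which $w_i$ differs from all the words $w_{i'}$ with $i'\in I$.*

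**Proposition 23.** *Fix a rational $r>2$. From a complementary system of order $M$, one can construct in polynomial time a hypergraph $\mathcal H$ with $O(\log M)$ vertices, at least $M$ hyperedges and $\mathsf{fhw}(\mathcal H)\le r$, such that:*

1. *$\mathsf{emb}(\mathcal H)=r$ if and only if the system is feasible;*
2. *if $\mathsf{emb}_k(\mathcal H)=r$, then the system has a solution in which every positive variable is at least $1/k$.*

*Proof.* We build a demand system and apply Lemma 21.

The side $X$ consists of vertices $(j,0)$ and $(j,1)$ and a *guard* $g_j$, for each $0\le j\le d$. The side $Y$ is a primed copy of $X$. The edges of $R$ are:

- all edges between a guard of $X$ and a guard of $Y$;
- the edges from $g_j$ to $(j,b)'$ and from $g'_j$ to $(j,b)$, for all $j,b$;
- the edges from $(j,b)$ to $(j,1-b)'$, for all $j,b$;
- the edge from $(0,0)$ to $(0,0)'$.

Let $W_i=\{(j,w_i(j)):1\le j\le d\}$ and $W_I=\bigcup_{i\in I}W_i$. By Lemma 22, if $1\le|I|\le3$, then $W_i\subseteq W_I$ holds only for $i\in I$. Write $S_i^b=W_i\cup\{(0,b)\}$. The set $S_i^b$ is joined to the copy of $S_{i'}^{b'}$ unless $i=i'$ and $b=b'=1$, in which case they are not joined.

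Let $\Lambda$ be the least power of two exceeding $M+d$. On $X$, impose the *basic* demands
$$(\{g_0\},\,\Lambda-M-d),\qquad(\{g_j\},\,1)\ \text{ for }j\in[d],\qquad(S_i^0\cup S_i^1,\,1)\ \text{ for }i\in[M].$$
Impose their copies on $Y$. For each constraint $c\le\sum_{i\in I}\alpha_i\le c'$, add the demands
$$\bigl(W_I\cup\{(0,1)\},\ c\bigr)\qquad\text{and}\qquad\bigl(W_I\cup\{(0,0)\},\ |I|-c'\bigr).\tag{6}$$
Constraints on $\beta$ give the corresponding demands on $Y$.

The resulting hypergraph has $6(d+1)+2(\ell+1)+p-4=O(\log M)$ vertices. It has at most $4\Lambda^2$ hyperedges of type (E2), so it can be built in polynomial time. The basic demands contribute at least $M$ distinct hyperedges.

Suppose that $(\alpha,\beta)$ is feasible. Give each guard singleton its demanded weight, give $S_i^1$ the weight $\alpha_i$, and give $S_i^0$ the weight $1-\alpha_i$. Do the same on $Y$ with $\beta$. All demands are met, and each side has total weight $\Lambda$. Sets of positive weight on opposite sides are joined because $\alpha_i\beta_i=0$. Hence $\mathsf{emb}(\mathcal H)=r$.

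Conversely, let $z$ be any solution of the demand system. Every guard singleton has positive weight. A subset of $S_i^0\cup S_i^1$ of positive weight must be joined to each $\{g'_j\}$, so it contains $(j,0)$ or $(j,1)$ for every $0\le j\le d$. It is therefore one of $S_i^0$, $S_i^1$ and $S_i^0\cup S_i^1$.

It follows that no set of positive weight counts toward two basic demands. The basic demands on $X$ add up to $\Lambda$, so they all hold with equality, and no other subset of $X$ has positive weight. The same holds on $Y$.

Let $\alpha_i$ and $\bar\alpha_i$ be the weights of $S_i^1$ and $S_i^0$, so that $\alpha_i+\bar\alpha_i\le1$. The demands (6) now read
$$\sum_{i\in I}\alpha_i\ge c\qquad\text{and}\qquad\sum_{i\in I}\bar\alpha_i\ge|I|-c'.$$
Together they give $c\le\sum_{i\in I}\alpha_i\le c'$. Define $\beta$ in the same way on $Y$. Since $S_i^1$ is not joined to its own copy, $\alpha_i\beta_i=0$. So the system is feasible, which completes the proof of the first claim.

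For the second claim, suppose that an embedding of the $k$-clique has weak edge depth $k/r$. The packing $x$ given by (2) has weight $r$, and its values are integer multiples of $r/k$. Every positive value of $z=q\Lambda x$ is then at least $1/k$. ∎

### 7.3 Running Time and Clique Size

**Theorem 24.** *For every fixed rational $r>2$, deciding $\mathsf{emb}(\mathcal H)\ge r$ is NP-complete, even for hypergraphs with $n=O(\log m)$. Consequently:*

1. *$\mathsf{emb}(\mathcal H)$ cannot be computed in time $2^{O(n)}m^{O(1)}$ unless P = NP;*
2. *it cannot be computed in time $2^{2^{o(n)}}m^{O(1)}$ unless every problem in NP can be solved in time $2^{N^{o(1)}}$ on inputs of length $N$.*

*Proof.* Given an instance $\mathcal I$ of Set Splitting, impose $1\le\sum_{i\in I}\alpha_i\le|I|$ and $1\le\sum_{i\in I}\beta_i\le|I|$ for every $I\in\mathcal I$. The indicator vectors of the two color classes of a valid coloring solve this complementary system. Conversely, a solution gives a valid coloring in which $i$ is red exactly when $\alpha_i>0$. Propositions 3 and 23 now give NP-completeness. The two consequences follow because the reduction produces hypergraphs with $O(\log M)$ vertices. ∎

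By comparison, the fractional hypertree width can be computed in time $2^{O(n)}m$ [18]. We next turn to the size of the optimal clique.

**Theorem 25.** *For every rational $r>2$, there are $c>0$ and hypergraphs $\mathcal H$ with arbitrarily many vertices $n$ such that*
$$\mathsf{emb}(\mathcal H)=\mathsf{subw}(\mathcal H)=\mathsf{fhw}(\mathcal H)=r\qquad\text{and}\qquad K(\mathcal H)\ge2^{2^{cn}}.$$

*Proof.* Let $h\ge2$ and $M=3(h+1)$. Name the coordinates of $\alpha$ as $u_i,v_i,s_i$ for $0\le i\le h$, and impose
$$u_0=1,\qquad u_i+s_i=v_i+s_i=1\quad(0\le i\le h),\qquad u_{i+1}+v_{i+1}+s_i=1\quad(0\le i<h).$$
These equations have the unique solution $u_i=v_i=2^{-i}$ and $s_i=1-2^{-i}$, and we may take $\beta=0$. By Proposition 23 and (1), all three parameters equal $r$.

If $\mathsf{emb}_k(\mathcal H)=r$, then Proposition 23(2) gives $2^{-h}=u_h\ge1/k$. Hence $K(\mathcal H)\ge2^h$, while $n=O(\log h)$. ∎

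Theorem 25 is about attaining the supremum exactly. Much smaller cliques approximate it. Given $0<\eta<1$, scale an optimal packing with at most $m$ sets to total weight $m/\eta$, round each weight down, and triple the result. This gives an embedding of ratio at least $(1-\eta)\,\mathsf{emb}(\mathcal H)$ with $k\le3m/\eta$.

Theorems 15, 18 and 24 together give the dichotomy. Table 1 collects the results.

**Theorem 26.** *Let $r$ be a fixed rational number. For hypergraphs of unrestricted arity, deciding $\mathsf{emb}(\mathcal H)\ge r$ is in P if $r<2$, and is NP-complete if $r\ge2$.*

| Fixed rational $r$ | Deciding $\mathsf{emb}(\mathcal H)\ge r$ | $K(\mathcal H)$ when $\mathsf{emb}(\mathcal H)=r$ |
|---|---|---|
| $1\le r<2$ | in P [Theorem 15] | at most $2^{n^{O(1)}}$ [Corollary 16] |
| $r=2$ | NP-complete [Theorem 18] | at most $3m^{m/2+1}$ [Proposition 3] |
| $r>2$ | NP-complete, even if $n=O(\log m)$ [Theorem 24] | can be $2^{2^{\Omega(n)}}$ [Theorem 25] |

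*Table 1. The complexity of the clique embedding power and the size of the optimal clique.*

## 8 Related Work

**Clique Embeddings.** The closest work is that of Fan, Koutris and Zhao [10], whose mixed integer program underlies Lemma 2. The bound in Proposition 3 refines their argument by Cramer's rule. Bringmann and Gorbachev [6] classify the graphs with $\mathsf{subw}<2$ and prove that $\mathsf{emb}=\mathsf{subw}$ for them. Their classification is specific to arity two, whereas Theorem 15 applies to all arities and also to queries with $\mathsf{emb}<\mathsf{subw}$. In [7], they compute $\mathsf{emb}$ for small graphs and show that it can be as small as $O(\sqrt{\mathrm{tw}})$ on graphs of treewidth $\mathrm{tw}$. Lanzinger [16] uses bramble packings to prove that unbounded submodular width implies unbounded clique embedding power.

**Brambles and Separators.** Brambles go back to Seymour and Thomas [19]. Packing them against vertices instead of hyperedges gives the fractional Hadwiger number [13]. The order on $P(e,f)$ is a version of Escalante's lattice of minimal separators [9].

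**Counting Maximal Cliques.** A graph on $N$ nodes whose complement has no induced matching with more than $t$ edges has $N^{O(t)}$ maximal cliques [3, 11]. This bound motivated our fingerprints. Together with Lemmas 5 and 14, it would give a quasi-polynomial algorithm. Lemmas 8, 9 and 10 are what remove the logarithm from the exponent.

**Computing Width Measures.** Fischl, Gottlob and Pichler [12] established the hardness of recognizing fractional hypertree width 2, and identified tractable cases under structural restrictions. The algorithm in Corollary 17 is that of [18], which builds on potential maximal cliques [5]. Our contribution there is the bound on the number of minimal separators.

## 9 Conclusion

For queries of unrestricted arity, the clique embedding power is computable in polynomial time up to any fixed subquadratic exponent, and its threshold problem is NP-complete from exponent 2 onward. At every rational exponent above 2, the optimal clique can be doubly exponential in the number of variables.

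Three questions remain open. We do not know whether $K(\mathcal H)$ can be doubly exponential when $\mathsf{emb}(\mathcal H)$ is exactly 2; by Lemma 14 and Proposition 3, such examples would need long holes. Our reductions use large hyperedges, so they do not determine the complexity of computing $\mathsf{emb}$ for graphs. Finally, we have not tried to optimize the dependence on $\epsilon$ in Theorem 11, and the right exponent may be $O(1/\epsilon)$.

## A Missing Details from Section 5

We describe the standard test for a hole with more than $2h$ vertices, where $h\ge2$. Enumerate the induced paths on $2h$ vertices. For each, delete its inner vertices and all their neighbors other than the two ends, and check whether the ends are still connected.

If they are, a shortest remaining path between them closes a hole. The ends are not adjacent, so this hole has more than $2h$ vertices. Conversely, any $2h$ consecutive vertices of such a hole pass the test. The running time is $n^{O(h)}$.

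## B Missing Details from Section 7

*Proof of Lemma 22.* There are at most $M^4$ pairs $(I,i)$ with $1\le|I|\le3$ and $i\notin I$. We choose the coordinates one at a time, each as a vector in $\{0,1\}^M$. Say that a vector *serves* $(I,i)$ if its entry at $i$ differs from all its entries on $I$.

A uniformly random vector serves a given pair with probability $2^{-|I|}\ge1/8$. By the method of conditional expectations, we can find in polynomial time a vector that serves at least an eighth of the pairs not yet served. After $\lfloor\log_{8/7}M^4\rfloor+1$ rounds, every pair is served. ∎
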